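# Optimal t-SNE: When Is the Picture a Function of the Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

The t-SNE method assigns a free position in the plane to each data point. Parametric t-SNE computes all positions with one shared function. We ask when the two can agree, that is, when an optimal t-SNE picture is a function of the data. This can fail: with two repeated inputs, the loss is lowered by sending identical inputs to different places. We prove that it holds for data of intrinsic dimension at least three, for perplexities $k$ ranging from a multiple of $\log n$ to a small fraction of the sample size $n$. Every nearly optimal embedding is then reproduced, in its positions and its loss, by a function with $O(n/k)$ parameters. In dimension at least five, the perplexity may be any fixed fraction of $n$. In that case the large-sample equilibrium measures of t-SNE are concentrated on graphs of functions.

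## 1 INTRODUCTION

A neighbor embedding represents data $x_1,\dots,x_n\in\mathbb R^D$ by positions $\mathbf y=(y_1,\dots,y_n)$ in the plane. The best-known method is t-SNE (van der Maaten and Hinton, 2008). It forms the probabilities

$$p_{j|i}\propto \exp\big(-|x_i-x_j|^2/2\sigma_i^2\big),\qquad j\ne i,$$

where $\sigma_i$ is tuned so that $p_{\cdot|i}$ has entropy $\log k$. The number $k$ is the *perplexity*. With $w(y)=1/(1+|y|^2)$, the method minimizes

$$L(\mathbf y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad q_{ij}=\frac{w(y_i-y_j)}{\sum_{a\ne b}w(y_a-y_b)}. \tag{1}$$

The positions in (1) are free variables, yet the output is routinely treated as a map. Parametric t-SNE imposes $y_i=F(x_i)$ for a trained function $F$ (van der Maaten, 2009). Large data sets are often handled by embedding a subsample and placing the other points next to their neighbors (Kobak and Berens, 2019).

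Existing theory does not show that such a map exists. For $k$ proportional to $n$, Auffinger and Fletcher (2023) proved that the pairs $(x_i,y_i)$ of an optimal embedding have limit distributions, called *equilibrium measures*. Their result leaves open whether $y$ is determined by $x$ under these measures. If it is not, then part of an optimal picture is noise that no amount of data removes.

We answer this question in two steps. First, we show that t-SNE can prefer to separate exact duplicates, so that every parametric embedding loses a constant. Second, we prove that such splitting disappears when the data have enough intrinsic dimensions. The theorem concerns the unmodified loss (1), including its adaptive bandwidths. It needs no cluster structure, and it also covers the regime $k=o(n)$.

**Plan.** Section 2 defines the problem and treats duplicates. Section 3 states the main theorem, outlines its proof, and derives the consequence for equilibrium measures. Appendix A contains the remaining proofs.

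**Related work.** The closest result is due to Murray and Pickarski (2024a), who proved that optimal embeddings are deterministic for a class of multidimensional scaling objectives. The use of a second variation for this purpose is theirs. For distance-based costs, their argument works near a single input and relies on copies of that input preferring distance zero. Proposition 2.2 shows that t-SNE lacks this property.

Other analyses of t-SNE study cluster recovery (Arora et al., 2018), continuum energies of maps (Murray and Pickarski, 2024b; Calder et al., 2026), and critical points (Haridas and Murray, 2026).

Several of our tools have precedents. Margossian and Blei (2024) use equal inputs to test whether a shared function can reproduce a per-point optimum in variational inference, and Proposition 2.2 applies that test. Replacing one point by a copy of another is a form of the symmetrization of Zykov (1949). Maron and Lipman (2018) exploit the concavity of matching objectives built from definite kernels. Our two eigenvalue estimates are of classical types (Little and Reade, 1984; Schaback, 1995), and we prove the versions we need.

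## 2 PRELIMINARIES

Write $L^*=\inf L$, and call $\mathbf y$ *$\delta$-optimal* if $L(\mathbf y)\le L^*+\delta$.

**Definition 2.1.** A function $F$ is an *$\varepsilon$-encoder* for $\mathbf y$ if

- (a) $|y_i-F(x_i)|\le\varepsilon$ for all but at most $\varepsilon n$ indices, and
- (b) the embedding $(F(x_1),\dots,F(x_n))$ is $\varepsilon$-optimal.

When the inputs are distinct, a function can memorize all $n$ positions. We seek encoders whose size depends only on $n/k$. When inputs repeat, there may be no encoder of any size.

**Proposition 2.2.** *Let the data take two distinct values, with proportions tending to $m_1>m_2>0$, and let $k/n\to\rho\in(m_1,1)$. There is $c>0$ such that, for large $n$, every function $F$ satisfies $L(F(x_1),\dots,F(x_n))\ge L^*+c$.*

*Proof.* For a point in a group of proportion $m$, the numbers $np_{j|i}$ tend to $a>1$ within the group and to $b<1$ outside it. These limits are determined by $ma+(1-m)b=1$ and

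$$\Phi(m,a):=ma\log a+(1-m)b\log b=\log(1/\rho).$$

We have $\partial_a\Phi=m\log(a/b)>0$ and $\partial_m\Phi=a\log(a/b)-a+b>0$. Hence the two groups satisfy $a_1<a_2$. Put

$$\bar a=\frac{m_1^2a_1+m_2^2a_2}{m_1^2+m_2^2}>a_1,\qquad \bar b=\frac{b_1+b_2}2<1.$$

Under any $F$, the value $q_{ij}$ is constant over pairs with equal inputs. By the chain rule for relative entropy, the loss is at least $L_0-o(1)$, uniformly in $F$, where $L_0=\sum_g m_g^2a_g\log(a_g/\bar a)$. The limit $L_0$ is attained by placing the groups at the distance $r$ given by $1/(1+r^2)=\bar b/\bar a$. For that embedding, $n^{-2}\sum w(y_i-y_j)\to1/\bar a$.

Now place the two halves of the first group at $(0,\pm t)$, and the second group at $(\sqrt{r^2-t^2},0)$. Distances between the groups are unchanged. The limiting loss changes by

$$\frac{m_1^2a_1}{2}\log(1+4t^2)+\log\Big(1-\frac{m_1^2\bar a}{2}\,\frac{4t^2}{1+4t^2}\Big)=2m_1^2(a_1-\bar a)t^2+O(t^4),$$

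which is negative for small $t$. ∎

To separate the two forces at work, let $\varphi(y)=\log(1+|y|^2)$ and $g_{ij}=nk\,p_{ij}$. Then

$$L=\sum_{i\neq j}p_{ij}\log g_{ij}+A+\log Z,\qquad A=\sum_{i\ne j}p_{ij}\varphi(y_i-y_j),\qquad Z=\frac1{nk}\sum_{i\ne j}w(y_i-y_j). \tag{2}$$

The attraction $A$ depends on which input occupies which position. The repulsion $Z$ depends only on the collection of positions.

## 3 EXISTENCE OF AN ENCODER

We begin with a comparison of the two forces. For $\kappa\in\{\varphi,w\}$ and two pairs of positions $e=(y,y')$ and $\tilde e=(\tilde y,\tilde y')$, define

$$\Delta_\kappa(e,\tilde e)=\kappa(y-\tilde y)-\kappa(y-\tilde y')-\kappa(y'-\tilde y)+\kappa(y'-\tilde y').$$

This kernel measures the second-order effect of shifting mass from one end of each pair to the other.

**Lemma 3.1** (Kernel comparison). *Fix $\beta,\lambda,\varepsilon,R,c>0$. Let $E\subset\mathbb R^D$ be bounded and contain, for every small $s$, at least $cs^{-3}$ points at mutual distance at least $s$. Attach to each $x\in E$ a pair $e(x)=(y,y')$ with $|y|,|y'|\le R$ and $|y-y'|\ge\varepsilon$. Then there are distinct $x_1,\dots,x_N\in E$ and $t\in\mathbb R^N$ such that*

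$$\sum_{a,b}t_at_b\Big[\exp(-\beta|x_a-x_b|^2)\,\Delta_\varphi\big(e(x_a),e(x_b)\big)+\lambda\,\Delta_w\big(e(x_a),e(x_b)\big)\Big]<0 .$$

The proof is in Appendix A.1. The weight $\lambda$ on the repulsion may be arbitrarily large.

**Definition 3.2.** The data are *$d$-dimensional* if $x_i=\psi(\theta_i)$, where

- the $\theta_i$ are i.i.d. with a continuous positive density $f$ on $[0,1]^d$, and
- $\psi:[0,1]^d\to\mathbb R^D$ is bi-Lipschitz, and real analytic on a neighborhood of the cube.

We write $\mathcal M$ for the image of $\psi$.

**Theorem 3.3.** *Let the data be $d$-dimensional with $d\ge3$, and let $\varepsilon>0$. There are $\delta,\rho\in(0,1)$ and $M<\infty$, depending only on $\varepsilon,f,\psi$, such that whenever*

$$M\log n\le k\le\rho n,$$

*the following holds with probability at least $1-n^{-2}$.*

*For every $\delta$-optimal embedding $\mathbf y$, and every partition of $\mathcal M$ into sets of diameter at most $\delta(k/n)^{1/d}$, there is an $\varepsilon$-encoder for $\mathbf y$ that is constant on each set of the partition.*

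*If $d\ge5$, then $\rho\in(0,1)$ may be prescribed arbitrarily, with $\delta$ and $M$ depending on it.*

The proof is in Appendices A.2–A.6.

**Remark 3.4.** The Voronoi cells of a net of $\mathcal M$ form such a partition with $O(n/k)$ sets. The encoder can therefore be a nearest-landmark rule with $O(n/k)$ landmarks.

The accuracy $\varepsilon$ is measured in the native units of the embedding, with no rescaling. Lemma A.2 shows that $Z$ is bounded, so a unit disc around a typical embedded point contains only $O(k)$ of the $n$ points.

The proof runs as follows. Call two points *torn* if their inputs are very close but their positions are $\varepsilon$ apart. If there are many torn pairs, we merge each pair at one of its two positions, chosen at random. The two members face almost the same forces, so the first-order effect cancels. Correlating the choices among neighboring pairs leaves the quadratic form of Lemma 3.1.

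Its sign is decided by dimension. For $N$ well-spread inputs in three dimensions, every unit coefficient vector gains at least $\exp(-CN^{1/3}\log^2N)$ in attraction. The repulsion sees only the plane, so some unit vector costs at most $\exp(-cN^{1/2})$. For large $N$ the gain is larger.

Adaptive bandwidths need one more step, because the symmetrized affinities need not form a positive definite kernel. When $k/n\to0$, the bandwidth and normalizer are locally constant. Otherwise we restrict to a common level set of the two, which costs at most two dimensions.

### 3.1 APPLICATION: EQUILIBRIUM MEASURES

**Corollary 3.5.** *Let the data be $d$-dimensional with $d\ge5$, and let $k/n$ converge to a limit in $(0,1)$. Almost surely, the following holds for every sequence of embeddings with $L-L^*\to0$. If $n^{-1}\sum_i\delta_{(x_i,y_i)}$ converges weakly along a subsequence to a probability measure $\pi$, then $y=T(x)$ holds $\pi$-almost everywhere for some measurable $T$.*

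*Proof.* Fix a rational $\varepsilon>0$, and partition $\mathcal M$ into the images of finitely many small cubes. Their boundaries carry no mass. By Theorem 3.3 and the Borel–Cantelli lemma, for large $n$ there are $\varepsilon$-encoders $F_n$ that are constant on these sets.

Along a further subsequence, each value of $F_n$ converges or escapes to infinity. Let $F$ take the limiting value in the first case and zero in the second. By tightness, asymptotically all points in a set of the second kind are exceptions to Definition 2.1(a). The portmanteau theorem gives $\pi(|y-F(x)|>2\varepsilon)\le\varepsilon$. Thus $y$ is a limit in probability of functions of $x$, and is itself such a function. ∎

## 4 DISCUSSION

For data with enough intrinsic dimensions, near-optimality alone forces a t-SNE picture to be a function of the data at the scale set by the perplexity. This holds even though the loss can reward separating copies of a single input.

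Some cases remain open. We do not know whether part (a) of Definition 2.1 can be guaranteed for $d\in\{1,2\}$, or for $d\in\{3,4\}$ when $k/n$ is an arbitrary constant. Our proof of part (b) works in every dimension $d\ge1$.

The constants come from a compactness argument and are not explicit. The theorem also concerns embeddings near the global optimum, which gradient descent need not reach.

## A DEFERRED PROOFS

The positive constants $c,C$ may change from line to line.

### A.1 Kernel comparison

For small $s$, choose $N=\lceil cs^{-3}\rceil$ points $x_a\in E$ at mutual distance at least $s$. Write $e_a=e(x_a)=(y_a,y_a')$ and $P_{ab}=\exp(-\beta|x_a-x_b|^2)$.

**Step 1: the Gaussian matrix.** We claim that

$$\lambda_{\min}(P)\ge\exp\big(-Cs^{-1}\log^2(1/s)\big). \tag{3}$$

Let $r\ge1$ bound the diameter of $E$, and let $T_J$ be the Chebyshev polynomial of degree $J$. Set

$$\Pi_a(x)=\frac{T_J\big(1+(s^2-|x-x_a|^2)/r^2\big)}{T_J(1+s^2/r^2)}.$$

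Then $\Pi_a(x_a)=1$. At $x_b$ with $b\neq a$, the argument in the numerator lies in $[0,1]$, so the numerator has absolute value at most one. The denominator is at least $\frac12\exp(Js/r)$. Choosing $J=\lceil Cs^{-1}\log(1/s)\rceil$ gives $|\Pi_a(x_b)|\le1/(2N)$. The polynomial $\Pi_a$ has degree $2J$, and the absolute values of its coefficients sum to at most $C^J$.

For a unit vector $t$, put $\tau_b=t_b\exp(-\beta|x_b|^2)$. Expanding $\exp(2\beta\, x_a\cdot x_b)$ over multi-indices $\gamma$ gives

$$t^\top Pt=\sum_\gamma\frac{(2\beta)^{|\gamma|}}{\gamma!}\Big(\sum_b\tau_bx_b^\gamma\Big)^2.$$

If $a$ maximizes $|\tau_a|$, then $|\sum_b\tau_b\Pi_a(x_b)|\ge|\tau_a|/2\ge cN^{-1/2}$. So some $\gamma$ with $|\gamma|\le2J$ has $|\sum_b\tau_bx_b^\gamma|\ge C^{-J}N^{-1/2}$. Keeping this one term and using $\gamma!\le(2J)!$ proves (3).

**Step 2: the attraction.** We have

$$\varphi(y)=\int_0^\infty\big(1-e^{-v|y|^2}\big)\frac{e^{-v}}v\,dv,\qquad w(y)=\int_0^\infty e^{-v|y|^2}e^{-v}\,dv.$$

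Hence $-\Delta_\varphi$ and $\Delta_w$ are positive semidefinite kernels. The matrix $K_{ab}=-\Delta_\varphi(e_a,e_b)$ has diagonal entries at least $2\log(1+\varepsilon^2)$. The Schur product theorem, applied to $P-\lambda_{\min}(P)I$ and $K$, shows that every unit vector $t$ satisfies

$$t^\top(P\circ K)t\ge2\log(1+\varepsilon^2)\,\lambda_{\min}(P). \tag{4}$$

**Step 3: the repulsion.** Let $\eta=\sum_at_a(\delta_{y_a}-\delta_{y_a'})$. For a unit vector $t$, its total variation is at most $2\sqrt N$.

Cover the disc of radius $R$ by $m$ disjoint squares of side $1/4$. Let $J'$ be the largest integer with $mJ'^2<N$. By counting linear equations, there is a unit $t$ such that, on each square, $\eta$ annihilates all monomials of degree less than $J'$ in each coordinate.

For real $\tilde y$, the function $w(\cdot-\tilde y)$ is holomorphic and bounded by 2 on the polydisc of radius $1/4$ about any real point. By Cauchy's estimates, on each square it is within $16\cdot2^{-J'}$ of a combination of those monomials. Therefore

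$$\sum_{a,b}t_at_b\Delta_w(e_a,e_b)=\iint w(y-\tilde y)\,d\eta(y)\,d\eta(\tilde y)\le64N2^{-J'}\le\exp(-cs^{-3/2}).$$

For small $s$, this bound times $\lambda$ is less than the right side of (4). This proves Lemma 3.1. ∎

### A.2 Reduction to sequences

Let $h=1/\lceil(n/k)^{1/d}\rceil$ and $u_i=\theta_i/h$. Then $nh^d/k\in[2^{-d},1]$. The points $u_i$ lie in the box $[0,1/h]^d$, which consists of $h^{-d}\asymp n/k$ unit cubes called *cells*.

Divide every cell into $\ell^d$ equal subcubes. The sample is *$\ell$-regular* if the number of points in each subcube is within a factor $1\pm1/\ell$ of its expectation. For fixed $\ell$, the Chernoff and union bounds give this with probability at least $1-n^{-2}$, provided $k\ge M\log n$ with $M$ large.

An *instance of order $\ell$* consists of:

- numbers $n,k$ with $\ell\le k\le n/\ell$, or with $\ell\le k\le\rho n$ when $d\ge5$ and $\rho$ is prescribed;
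- an $\ell$-regular sample and a $(1/\ell)$-optimal embedding $\mathbf y$;
- a partition of $\mathcal M$ into sets of diameter at most $\ell^{-1}(k/n)^{1/d}$.

We show that along every sequence of instances with $\ell\to\infty$, the required encoder eventually exists. It follows that for some $\ell$ it exists in every instance of order $\ell$. This gives Theorem 3.3 with $\delta=1/\ell$.

Fix such a sequence. From now on, limits refer to $\ell\to\infty$, and constants may depend on the sequence but not on $\ell$. Each cell contains between $ck$ and $Ck$ points.

Write $i\sim i'$ if $x_i$ and $x_{i'}$ lie in the same set of the partition. This implies $|u_i-u_{i'}|\le C/\ell$. In particular, each class of $\sim$ has $o(k)$ points, uniformly.

### A.3 Local form of the affinities

Write

$$p_{j|i}=k^{-1}\exp\big(-\alpha_i-\beta_i|x_i-x_j|^2/h^2\big).$$

**Lemma A.1.** *Choose one cell in each instance, and translate its lowest corner $v$ to the origin. Along a subsequence, the translated boxes converge to a product of intervals $U$, and the following hold.*

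1. *The measures $k^{-1}\sum_i\delta_{u_i-v}$ converge vaguely to a measure $\nu$ whose density is bounded above and away from zero on $U$.*
2. *The maps $u\mapsto(\psi(hv+hu)-\psi(hv))/h$ converge locally uniformly to an analytic bi-Lipschitz map $\Psi$ on $U$.*
3. *There are continuous functions $\alpha$ and $\beta>0$ on $U$, analytic in its interior, such that $(\alpha_i,\beta_i)-(\alpha,\beta)(u_i-v)\to0$ uniformly over bounded $u_i-v$.*

*If $h\to0$ and $U=\mathbb R^d$, then $\alpha$ and $\beta$ are constant.*

*Proof.* Pass to a subsequence on which $h$ is constant or tends to zero. We may also assume that $hv$, $nh^d/k$ and the distances from $v$ to the faces converge, the last in $[0,\infty]$.

Regularity and continuity of $f$ give item 1. The total mass of $\nu$ is $\lim n/k\in(1,\infty]$. In item 2, $\Psi$ is a rescaling of $\psi$ if $h$ is constant, and an injective linear map if $h\to0$.

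For $u\in U$ and $b>0$, define

$$a(u,b)=\log\int \exp\big(-b|\Psi(u)-\Psi(u')|^2\big)\,d\nu(u'),\qquad H=a-b\,\partial_ba.$$

Then $\partial_bH=-b\,\partial_b^2a<0$, since $\partial_b^2a$ is the variance of a nonconstant variable. As $b\to0$, we have $H\ge a\to\log\nu(U)>0$. As $b\to\infty$, the density and Lipschitz bounds give $e^a\asymp b^{-d/2}$ and $-b\,\partial_ba\le C$, so $H\to-\infty$.

Thus $H(u,\cdot)$ has a unique root $\beta(u)$. It is continuous on $U$ and analytic in the interior, by the implicit function theorem. Put $\alpha(u)=a(u,\beta(u))$.

The perplexity equation says that $\beta_i$ is the root of the empirical version of $H$. This version omits the atom at $i$, which has mass $1/k\to0$. It is monotone in $b$. It converges locally uniformly to $H$, because cells have bounded mass and the integrands have Gaussian tails. The roots and normalizers therefore converge, which proves item 3.

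In the last case of the lemma, $\nu$ is a multiple of Lebesgue measure and $\Psi$ is linear. Then $a$ does not depend on $u$. ∎

Apply the lemma, along any subsequence, to the cell containing a worst-case index. This shows that $|\alpha_i|$, $\beta_i$ and $1/\beta_i$ are uniformly bounded. It also shows that $(\alpha_i,\beta_i)-(\alpha_{i'},\beta_{i'})\to0$ uniformly over $i\sim i'$. Consequently,

$$c\,e^{-C|u_i-u_j|^2}\le g_{ij}\le C\,e^{-c|u_i-u_j|^2}\qquad(i\ne j). \tag{5}$$

Moreover, for each fixed $r$,

$$g_{i'j'}/g_{ij}\to1\quad\text{uniformly over } i\sim i',\ j\sim j',\ i\ne j,\ i'\ne j',\ |u_i-u_j|\le r. \tag{6}$$

Summing over cells gives

$$\sum_{i\ne j} p_{ij}|\log g_{ij}|\le C,\qquad \max_{i\sim i'}\sum_{j\notin\{i,i'\}}|p_{ij}-p_{i'j}|=o(1/n). \tag{7}$$

### A.4 The scale of a nearly optimal embedding

**Lemma A.2.** *There is $Z_0>0$ such that, for large $\ell$, we have $Z_0\le Z(\mathbf y)\le C$ and $A(\mathbf y)\le C$.*

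*Proof.* **The optimum is bounded.** Index cells by their integer corners. Let $\iota(B)$ be the integer obtained by interleaving the binary digits of the coordinates of $B$. Place all points of $B$ at $(\iota(B),0)$. Since $\iota$ is injective,

$$Z\le \frac{Ck^2h^{-d}}{nk}\sum_{m\in\mathbb Z}\frac1{1+m^2}\le C.$$

Let $j(B,B')$ be the number of levels $j\ge0$ at which $B$ and $B'$ lie in different dyadic cubes of side $2^j$. Then $\log(1+|\iota(B)-\iota(B')|^2)\le2d\,j(B,B')$.

For a displacement $v$, at most $h^{-d}|v|_12^{-j}$ pairs $(B,B+v)$ are separated at level $j$. Hence $\sum_Bj(B,B+v)\le2|v|_1h^{-d}$, and (5) gives $A\le C$. By (2) and (7), $L^*\le C$.

**Neighbors lie within distance $CZ^{-1/2}$.** Return to $\mathbf y$, for which $L(\mathbf y)\le C$. Since $\log^+x\le x$, we have $\sum p_{ij}|\log(p_{ij}/q_{ij})|\le L+2$. Also, $p_{ij}/q_{ij}=g_{ij}Z/w(y_i-y_j)$. Thus (7) implies

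$$\sum_{i\ne j} p_{ij}\,\big|\varphi(y_i-y_j)+\log Z\big|\le C_0. \tag{8}$$

In particular $A+\log Z\le C_0$, so it remains to bound $Z$ from below.

Let $N(s)$ count the ordered pairs $i\ne j$ with $|y_i-y_j|\le s$, and put $r^2=e^{2C_0}/Z$. By (8) and Markov's inequality, pairs within distance $r$ carry at least half of the $p$-mass. As $p_{ij}\le C/(nk)$, we get $N(r)\ge cnk$.

**The distance $r$ is bounded.** Assume $r>1$. For $s\le r$, tile the plane by squares of side $s/2$, with occupation numbers $n_S$. Then $N(s)+n\ge\sum_Sn_S^2$. Each square is within distance $r$ of at most $C(r/s)^2$ squares, so $N(r)\le C(r/s)^2\sum_Sn_S^2$. Therefore

$$N(s)+n\ge c_1nk(s/r)^2.$$

Put $s_0=\max\{1,r\sqrt{2/(c_1k)}\}$. For $s\in[s_0,r]$, we obtain $N(s)\ge\frac12c_1nk(s/r)^2$. It follows that

$$Z=\frac1{nk}\int_0^\infty N(s)\frac{2s}{(1+s^2)^2}\,ds\ge\frac{c_1}{4r^2}\log\frac r{s_0}.$$

Since $Zr^2=e^{2C_0}$, the ratio $r/s_0=\min\{r,\sqrt{c_1k/2}\}$ is bounded. Since $k\to\infty$, $r$ is bounded, and so $Z\ge Z_0$. ∎

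### A.5 There are few torn pairs

**Proposition A.3.** *Fix $\varepsilon>0$. Any family of disjoint pairs $(i,i')$ with $i\sim i'$ and $|y_i-y_{i'}|\ge\varepsilon$ has $o(n)$ members.*

*Proof.* Suppose that along a subsequence there are at least $\zeta n$ such pairs, with $\zeta>0$. We may assume that either $h\to0$ or $h$ is constant. The second case arises only when $d\ge5$.

**Step 1: selecting pairs.** By (5) and Lemma A.2,

$$\sum_B\sum_{i,j\in B}\varphi(y_i-y_j)\le Cnk.$$

Averaging over $j$ gives a center $c_B\in\mathbb R^2$ for each cell, with $\sum_B\sum_{i\in B}\varphi(y_i-c_B)\le Cn$. For a large constant $R$, at most $\zeta n/4$ points are farther than $R$ from their cell's center. Discard the pairs that contain such a point.

Also discard the pairs whose members lie in different cells. By regularity there are $O(n/\ell)$ of these. If $h\to0$, discard the $o(n)$ pairs in cells within distance $h^{-1/2}$ of the boundary of the box.

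At least $\zeta n/2$ pairs remain. Call a cell *rich* if it contains at least $\zeta k/2^{d+2}$ of them. The other cells contain at most $\zeta n/4$ pairs in total, so there are at least $cn/k$ rich cells. Keep only their pairs, and write $\mathcal E_B$ for the pairs in $B$. As an argument of $\Delta_\kappa$, a pair $e=(i,i')$ stands for $(y_i,y_{i'})$.

**Step 2: swapping is free.** Let $\mathbf Y^0$ be obtained by swapping the two positions of each kept pair independently with probability $1/2$. Then $Z(\mathbf Y^0)=Z(\mathbf y)$.

The function $\varphi$ is 1-Lipschitz. Wherever the other points are, one swap therefore changes $A$ by at most $4R\sum_{j\notin\{i,i'\}}|p_{ij}-p_{i'j}|$. By (7), $A(\mathbf Y^0)\le A(\mathbf y)+o(1)$ for every outcome.

**Step 3: merging.** Choose coefficients $t_e\in[-1,1]$. Draw an independent fair sign $\chi_B$ for each rich cell. Given these, draw independent signs $S_e$ with mean $\chi_Bt_e$ for $e\in\mathcal E_B$. Define $\mathbf Y$ by placing both members of $e=(i,i')$ at $y_i$ if $S_e=1$, and at $y_{i'}$ otherwise.

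Each $S_e$ has mean zero. For $e\ne\tilde e$, the correlation $\mathbb E[S_eS_{\tilde e}]$ equals $t_et_{\tilde e}$ within a cell and zero across cells. For $i\in e$ and $j\in\tilde e$,

$$\mathbb E\,\kappa(Y_i-Y_j)=\mathbb E\,\kappa(Y_i^0-Y_j^0)+\tfrac14\,\mathbb E[S_eS_{\tilde e}]\,\Delta_\kappa(e,\tilde e).$$

If $i$ or $j$ belongs to no kept pair, the two expectations agree. The terms inside a single pair decrease $A$, and increase $Z$ by at most $1/k$ in total.

Let $\bar g_{e\tilde e}$ be the average of the four values $g_{ij}$ with $i\in e$ and $j\in\tilde e$. We now use $\log Z'\le\log Z+(Z'-Z)/Z$, the bound $Z\ge Z_0$, and positive semidefiniteness of $\Delta_w$. They give

$$\mathbb EL(\mathbf Y)\le L(\mathbf y)+o(1)+\frac kn\sum_{B\text{ rich}}\Gamma_B(t), \tag{9}$$

where, with both sums over $\mathcal E_B$,

$$\Gamma_B(t)=\frac1{k^2}\sum_{e\ne\tilde e}t_et_{\tilde e}\,\bar g_{e\tilde e}\,\Delta_\varphi(e,\tilde e)+\frac1{k^2Z_0}\sum_{e,\tilde e}t_et_{\tilde e}\,\Delta_w(e,\tilde e).$$

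**Step 4: each rich cell gains a constant.** We claim that $\min_t\Gamma_B(t)\le-c$ for all rich cells and all large $\ell$. Otherwise there is a subsequence of instances, each with a rich cell, along which the minimum tends to zero.

Apply Lemma A.1 to these cells. Consider the measures

$$\frac1k\sum_{(i,i')\in\mathcal E_B}\delta_{(u_i-v,\;y_i-c_B,\;y_{i'}-c_B)}.$$

They live on the compact set of triples $\omega=(u,y,y')$ with $u\in[0,1]^d$, $|y|,|y'|\le R$ and $|y-y'|\ge\varepsilon$. Their masses are bounded above and away from zero. Along a further subsequence they converge weakly to a nonzero measure $\Lambda$.

The $u$-marginal of $\Lambda$ is dominated by $\nu$. So the projection $V$ of $\operatorname{supp}\Lambda$ onto the $u$-coordinate is a compact set of positive Lebesgue measure.

Define

$$G(u,\tilde u)=\tfrac12e^{-\alpha(u)-\beta(u)|\Psi(u)-\Psi(\tilde u)|^2}+\tfrac12e^{-\alpha(\tilde u)-\beta(\tilde u)|\Psi(u)-\Psi(\tilde u)|^2}.$$

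For a continuous function $t$ with $|t|\le1$, take $t_e$ to be its value at the triple of $e$. The diagonal terms contribute $O(1/k)$, so

$$\Gamma_B(t)\to\iint t(\omega)t(\tilde\omega)\Big[G\,\Delta_\varphi+Z_0^{-1}\Delta_w\Big]\,d\Lambda(\omega)\,d\Lambda(\tilde\omega). \tag{10}$$

It suffices to make this limit negative. We first find $V'\subset V$ on which $(\alpha,\beta)$ is constant, and which contains at least $cs^{-3}$ points at mutual distance at least $s$ for all small $s$.

- If $h\to0$, then $U=\mathbb R^d$ and $(\alpha,\beta)$ is constant. Since $d\ge3$, take $V'=V$.
- If $h$ is constant, let $m\le2$ be the maximal rank of the analytic map $(\alpha,\beta)$ on the open unit cube. This rank is attained outside a null set. Near a density point of $V$ where it is attained, the constant rank theorem gives smooth coordinates in which the map depends on only $m$ coordinates. By Fubini's theorem, $V$ meets some level set in positive $(d-m)$-dimensional measure. Since $d-m\ge3$, this intersection serves as $V'$.

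On $V'$, the kernel $G$ is $e^{-\alpha}$ times a Gaussian kernel with fixed $\beta$. Apply Lemma 3.1 with $E=\Psi(V')$ and $\lambda=e^\alpha/Z_0$, attaching to each $\Psi(u)$ a pair $(y,y')$ with $(u,y,y')\in\operatorname{supp}\Lambda$. We obtain points $\omega_1,\dots,\omega_N\in\operatorname{supp}\Lambda$ and coefficients $t_a$ on which the kernel in (10) has a negative quadratic form.

Take continuous bumps $b_a\ge0$, supported near $\omega_a$, with $\int b_a\,d\Lambda=1$. The kernel is continuous, so $t=\sum_at_ab_a$ makes the integral in (10) negative once the supports are small. Rescaling so that $|t|\le1$ preserves the sign. This contradicts the choice of the cells and proves the claim.

**Step 5: conclusion.** Choose minimizing coefficients in each rich cell. There are at least $cn/k$ such cells, so (9) gives $\mathbb EL(\mathbf Y)\le L(\mathbf y)-c+o(1)$. This contradicts $L(\mathbf y)\le L^*+1/\ell$. ∎

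### A.6 Construction of the encoder

In each class $Q$ of $\sim$, choose a representative uniformly and independently. Let $F$ equal the representative's position on the corresponding set of the partition, and zero on sets without data. Put $Y_i=F(x_i)$.

**Positions.** In each class, take a maximal family of disjoint pairs whose positions are more than $\varepsilon$ apart. By Proposition A.3, $o(n)$ points are paired in total. By maximality, the unpaired points of a class are within $\varepsilon$ of each other.

So $|Y_i-y_i|>\varepsilon$ requires that $i$ or its representative be paired. The expected number of such $i$ is at most twice the number of paired points, which is $o(n)$.

**Repulsion.** The sum of $w$ over two distinct classes is unchanged in expectation. Therefore

$$\mathbb EZ(\mathbf Y)\le Z(\mathbf y)+\frac1{nk}\sum_Q|Q|^2=Z(\mathbf y)+o(1).$$

**Attraction.** For $i\in Q$ and $j\in Q'\ne Q$, let $\bar p_{ij}$ be the average of $p$ over $Q\times Q'$. Then

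$$\mathbb EA(\mathbf Y)=\sum_{i\not\sim j}\bar p_{ij}\,\varphi(y_i-y_j).$$

For fixed $r$, the terms with $|u_i-u_j|\le r$ sum to at most $(1+o(1))A(\mathbf y)$, by (6).

For the remaining terms, let $m(B,B')$ be the average of $\varphi(y_i-y_j)$ over $i\in B$ and $j\in B'$. The inequality $\varphi(a+b)\le\varphi(a)+\varphi(b)+\log2$ implies

$$m(B,B'')\le m(B,B')+m(B',B'')+\log2.$$

By (5) and Lemma A.2, the sum of $m$ over adjacent cells is at most $Cn/k$. Following coordinate paths gives $\sum_Bm(B,B+v)\le C|v|\,n/k$ for $v\neq0$.

The numbers $nk\,\bar p_{ij}$ also satisfy an upper bound of the form (5). So for $r>\sqrt d$, the remaining terms sum to at most

$$C\sum_{v\in\mathbb Z^d,\ |v|\ge r-\sqrt d}|v|\,e^{-c|v|^2}.$$

This tends to zero as $r\to\infty$, uniformly in $\ell$. Hence $\mathbb EA(\mathbf Y)\le A(\mathbf y)+o(1)$.

**Conclusion.** By (2), Jensen's inequality and $Z(\mathbf y)\ge Z_0$, the nonnegative variable $L(\mathbf Y)-L^*$ has expectation $o(1)$. So does the fraction of indices with $|Y_i-y_i|>\varepsilon$. By Markov's inequality, for large $\ell$ some choice of representatives makes both at most $\varepsilon$. The resulting $F$ is an $\varepsilon$-encoder, which proves Theorem 3.3. ∎
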